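# More Offers or More Information? A Bulow–Klemperer Theorem for Search without Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much longer must one search to make up for not knowing the distribution of offers? We study search up to a deadline, with no recall, search costs or discounting. Let nonnegative i.i.d. offers with finite mean arrive by a Poisson process. We construct a single rule that uses neither their rate nor their distribution. Given $2e\approx 5.44$ times as much time, it earns in every such environment at least the expected payoff of the best rule for that environment. No factor below $2.74$ suffices. With an arbitrarily long but finite sample of past offers, the critical factor is exactly $2$. With fixed numbers of i.i.d. offers in $[0,1]$, any factor above $2e$ makes the loss exponentially small in the number of offers. For any finite list of nonnegative offers arriving at independent uniform times, a factor $7$ suffices against an agent who knows the list.

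Keywords: search, no recall, minimax loss, competition complexity, secretary problem.

JEL codes: D83, D81, C61

## 1 Introduction

A searcher can improve her prospects by finding out how offers are distributed or by obtaining more of them. Search theory usually grants her the distribution. In practice more offers may be easier to come by: she can start earlier or advertise more widely.

Bergemann and Schlag (2011) measure the cost of ignorance by the loss in payoff relative to an agent who knows the distribution. For two i.i.d. offers in $[0,1]$ they find that the minimax loss is $1/16$. We keep their benchmark and ask whether additional offers can remove the loss altogether. Is there a constant $T$, and a single rule, such that an ignorant agent with $T$ times as many offers does as well as an informed agent, whatever the distribution?

There are reasons for doubt. The informed agent's payoff may come from offers so rare that they appear in no sample, which calls for patience. It may also come from offers so frequent that she almost never misses them, which calls for haste. Moreover, if the benchmark is the best offer in hindsight, then no constant suffices even for an agent who knows the distribution.

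We show that with Poisson arrivals the answer is nevertheless yes. A factor $2e$ suffices for every arrival rate and every distribution of nonnegative values with finite mean (Proposition 1). There is no approximation error and no regularity assumption. The rule therefore does at least as well as every Bayesian with the shorter deadline, including one who is certain of the true environment.

The secretary problem suggests that the right factor is $e$. This is false: at least $2.74$ is needed (Proposition 2). We do not determine the exact factor in this case. We do determine it when the agent has an arbitrarily large finite amount of data on past offers. It is then $2$ (Proposition 3). In this sense no amount of data replaces knowledge of the distribution. We also treat fixed numbers of offers (Proposition 4) and heterogeneous offers in random order (Proposition 6).

The rule first observes, then accepts only an offer that beats all earlier ones, and finally optimizes against a pessimistic version of its sample. The proof does not require the sample to be accurate. A resampling argument shows that the search problem defined by the sample is on average at least as valuable as the true one. The cost of acting on the sample is bounded by an integral over payoff levels. At each level, this cost is covered by the gain from the second stage.

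Our question is modeled on Bulow and Klemperer (1996), who show under a regularity condition that one more bidder is worth at least as much as an optimally designed auction. The closest work on stopping is by Brustle, Correa, Dütting and Verdugo (2024). They take the distribution as known and compare with the expected maximum. Exact compensation is then impossible, and a factor of order $\log\log(1/\varepsilon)$ is needed to obtain a fraction $1-\varepsilon$. Brustle, Correa, Dütting, Ezra, Feldman and Verdugo (2024) extend this to non-identical distributions.

For unknown distributions, earlier guarantees are approximate. Correa, Dütting, Fischer and Schewior (2019) show that with many offers $1/e$ is the best guaranteed fraction of the expected maximum. Goldenshluger and Zeevi (2022) obtain asymptotic optimality on restricted classes of distributions. Mahdian et al. (2026) bound additive regret under random order. Schlag and Zapechelnyuk (2021) guarantee a constant fraction of the informed payoff under recall and discounting. We know of no earlier result in which a prior-free stopping rule fully matches the informed payoff for all distributions.

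Several ingredients are borrowed. Our first two stages are the secretary rule of Dynkin (1963), in the continuous-time form of Bruss (1984). That sample problems are optimistic on average is familiar in stochastic programming (Mak, Morton and Wood, 1999). Our lower bound uses rare large offers as in Correa et al. (2019), the Pareto prior of Ferguson (1989), and a random arrival rate as in Bruss (1987).

Section 2 sets up the model. Section 3 treats identically distributed values and Section 4 heterogeneous offers. Section 5 concludes.

## 2 The Model

An *environment* is a finite measure $\nu$ on $[0,\infty)$ with $\int v\,d\nu<\infty$. Offers $(t,v)$, consisting of an arrival time and a value, form a Poisson process with intensity $dt\,\nu(dv)$. The total mass of $\nu$ is thus the arrival rate, and its normalization is the distribution of values.

The agent may accept one offer before a deadline $T$, and only at the moment it arrives. She receives its value, or $0$ if she accepts none. A *rule* $s$ specifies the probability $s_t(v)$ of accepting value $v$ at time $t$, as a measurable function of earlier offers and private randomization. Let $\tau$ be the time of acceptance, with $\tau=T$ if there is none. Let $\pi(s,\nu)$ be the expected payoff. Throughout, $N_\mu$ denotes a Poisson variable with mean $\mu$.

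Write
$$\Lambda_\nu(u)=\nu((u,\infty)),\qquad H_\nu(x)=\int (v-x)^+d\nu(v)=\int_x^\infty\Lambda_\nu(u)\,du .$$
As $H_\nu$ is Lipschitz, there is a unique solution $W_\nu$ of
$$W_\nu'(t)=H_\nu(W_\nu(t)),\qquad W_\nu(0)=0. \tag{1}$$

Let $z\ge0$ be continuously differentiable with $z(T)=0$. The realized payoff equals $z(\tau)$, plus $v-z(\tau)$ if an offer $v$ is accepted. The compensation formula for Poisson processes therefore gives
$$\pi(s,\nu)=z(0)+E\int_0^\tau\Big[z'(t)+\int (v-z(t))\,s_t(v)\,d\nu(v)\Big]dt. \tag{2}$$
The inner integral is at most $H_\nu(z(t))$, with equality for the rule that accepts exactly when $v>z(t)$. Taking $z(t)=W_\nu(T-t)$ yields the classical fact that $W_\nu(T)$ is the largest attainable payoff (Karlin, 1962). The same bound holds if offers carry additional Poisson marks that the rule may use.

No rule earns more than the best offer. Hence
$$W_\nu(1)\le M_\nu:=\int_0^\infty\big(1-e^{-\Lambda_\nu(u)}\big)du, \tag{3}$$
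where $M_\nu$ is the expected best offer up to time $1$.

### 2.1 Loss with Unequal Deadlines

The informed agent knows $\nu$ and has deadline $1$. Our agent does not know $\nu$ and has deadline $T$. Equivalently, both have the same deadline and our agent's offers arrive $T$ times as fast. Her minimax loss is
$$\bar L(T)=\inf_s\sup_\nu\,[W_\nu(1)-\pi(s,\nu)],$$
where $\nu$ ranges over environments supported on $[0,1]$. It is nonincreasing in $T$, and it is nonnegative because all offers may be worthless. We ask when it equals zero. Our negative results use only values in $[0,1]$. Our positive results, except in Section 3.4, need no upper bound on values.

## 3 Identically Distributed Values

### 3.1 Enough Time

We define a family of rules $s(a,b,c,j)$ with deadline $b+c$, where $1\le a<b$, $c>0$ and $j\ge1$ is an integer. Let
$$\gamma=\ln\frac{b}{b-1},\qquad\text{so that}\qquad b(1-e^{-\gamma})=1 .$$

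1. During $[0,a]$, reject all offers.
2. During $(a,b]$, accept an offer if it is among the $j$ best seen so far, itself included.
3. Let $S$ be the counting measure of the values offered during $[0,b]$. During $(b,b+c]$, accept an offer if its value exceeds
$$z(t)=W_S\big(\gamma(b+c-t)/c\big).$$

Here $W_S$ is defined by (1), with $S$ as the environment.

Two conventions apply to stage 2. Ties are broken by independent uniform labels. The agent also simulates an infinite sequence of fictitious offers with independent uniform arrival times in $[0,b]$. They rank below all real offers, each below its predecessor in the sequence. Accepting one means rejecting all further offers and receiving $0$. They serve only to make the stopping probability independent of the number of real offers.

Let
$$s^*=s\big(1,\,3,\,6\ln\tfrac32,\,1\big).$$
For this rule $\gamma/c=1/6$, so stage 3 is optimal for the environment $S/6$. The unbiased estimate of $\nu$ is $S/3$. The agent thus plans as if offers will arrive half as fast as they have so far.

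**Proposition 1 (Time Replaces Information)** *The rule $s^*$ has deadline $3+6\ln\frac32<2e$ and satisfies $\pi(s^*,\nu)\ge W_\nu(1)$ in every environment $\nu$. In particular, $\bar L(2e)=0$.*

**Proof.** Steps 1 to 4 apply to every rule $s(a,b,c,j)$. Write $\Lambda=\Lambda_\nu$ and $V=W_\nu(1)$.

*Step 1: the sample problem is optimistic.* We claim that
$$E\,W_S(\gamma)\ge V. \tag{4}$$
Give each offer in $S$ an independent Poisson clock of rate $1$. During an auxiliary time interval $[0,\gamma]$, present the offer, together with its identity, whenever its clock rings. Conditional on $S$, this is search in environment $S$ with deadline $\gamma$. So no rule earns more than $W_S(\gamma)$ conditional on $S$.

Unconditionally, the first presentations of the offers form a Poisson process with intensity $be^{-t}dt\,\nu(dv)$, by the marking theorem. The time change $t\mapsto b(1-e^{-t})$ turns it into the offer process of $\nu$ on $[0,1]$. A rule that ignores repetitions and treats first presentations optimally for $\nu$ therefore earns $V$ on average. This proves (4).

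*Step 2: the cost of acting on the sample.* Let $\pi_3(S)$ be the expected payoff of stage 3 when it is started with sample $S$. By (1), $z'=-(\gamma/c)H_S(z)$. Hence
$$z'(t)+H_\nu(z(t))=\frac1c\int_{z(t)}^\infty(c\Lambda-\gamma\Lambda_S)\,du\ \ge\ -\frac1c\int_0^\infty(\gamma\Lambda_S-c\Lambda)^+du .$$
Stage 3 lasts at most $c$, and $z(b)=W_S(\gamma)$. Applying (2) on $[b,b+c]$ gives
$$\pi_3(S)\ge W_S(\gamma)-\int_0^\infty(\gamma\Lambda_S-c\Lambda)^+du .$$
The count $\Lambda_S(u)$ is Poisson with mean $b\Lambda(u)$. Using (4), we obtain
$$E\,\pi_3(S)\ge V-\int_0^\infty D(\Lambda(u))\,du,\qquad D(\lambda):=E(\gamma N_{b\lambda}-c\lambda)^+ . \tag{5}$$

*Step 3: the gain in stage 2.* The agent passes time $t\in[a,b]$ without stopping exactly when the $j$ best offers up to $t$, real or fictitious, all arrived by time $a$. Conditional on the values and labels of the real offers up to $t$, these $j$ arrival times are independent and uniform on $[0,t]$. So the event has probability $(a/t)^j$ and is independent of those values and labels.

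Index a real offer by the arrival rate $r$ of offers that outrank it. These indices have Lebesgue intensity, and values above $u$ correspond to $r<\Lambda(u)$. The probability of accepting a value above $u$ in stage 2 is thus
$$\int_a^b\Big(\frac at\Big)^j\int_0^{\Lambda(u)}P(N_{tr}<j)\,dr\,dt=\int_a^b\Big(\frac at\Big)^j\,\frac{E\min\{N_{t\Lambda(u)},j\}}{t}\,dt .$$
For every integer $N\ge0$ we have $\min\{N,j\}/j\ge1-(1-1/j)^N$, with $0^0=1$. Also $E(1-1/j)^{N_\mu}=e^{-\mu/j}$. Stage 2 therefore contributes an expected payoff of at least
$$\int_a^b\Big(\frac at\Big)^j\frac jt\int_0^\infty\big(1-e^{-t\Lambda(u)/j}\big)du\,dt. \tag{6}$$

*Step 4: comparison at each payoff level.* Stage 3 is reached with probability $(a/b)^j$, independently of $S$. The weight $(a/t)^j j/t$ in (6) integrates to $1-(a/b)^j$. Subtract $V$ from the payoff of each stage, using (3) for stage 2 and (5) for stage 3. This gives
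$$\pi(s,\nu)-V\ \ge\ \Big(\frac ab\Big)^j\int_0^\infty\big[g(\Lambda(u))-D(\Lambda(u))\big]du, \tag{7}$$
where
$$g(\lambda):=\int_a^b\Big(\frac bt\Big)^j\frac jt\big(e^{-\lambda}-e^{-\lambda t/j}\big)dt .$$
The integral in (7) converges, since $|g(\lambda)|$ and $D(\lambda)$ are bounded by multiples of $\lambda$. It now suffices to show that $g\ge D$ on $[0,\infty)$.

We will use the inequality $x^+\le e^{\theta x-1}/\theta$ for $\theta>0$. With $\theta=\ln\kappa$ and $\kappa>1$, it yields
$$E(N_\mu-\kappa\mu)^+\le\frac{1}{e\ln\kappa}\,e^{-\mu(\kappa\ln\kappa-\kappa+1)} . \tag{8}$$

*Step 5: the rule $s^*$.* Here $\gamma=\ln\frac32$ and $D(\lambda)=\gamma E(N_{3\lambda}-6\lambda)^+$. Put
$$I_1=\int_1^3\frac{3(t-1)}{t^2}dt=3\ln3-2>1.29,\qquad I_2=\int_1^3\frac{3(t-1)^2}{t^2}dt=8-6\ln3<1.41 .$$
The function
$$e^\lambda g(\lambda)=\int_1^3\frac3{t^2}\big(1-e^{-\lambda(t-1)}\big)dt$$
is increasing and is at least $I_1\lambda-I_2\lambda^2/2\ge1.29\lambda-0.71\lambda^2$.

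If $\lambda\le1/3$, then
$$E(N_{3\lambda}-6\lambda)^+\le E(N_{3\lambda}-3\lambda)^+=E(3\lambda-N_{3\lambda})^+=3\lambda e^{-3\lambda}.$$
Hence $e^\lambda D(\lambda)\le1.22\,\lambda e^{-2\lambda}\le1.22\,\lambda(1-\lambda)\le e^\lambda g(\lambda)$.

If $\lambda\ge1/3$, then $e^\lambda g(\lambda)\ge e^{1/3}g(1/3)>0.35$. Since $6\ln2-3>1$, inequality (8) with $\kappa=2$ gives $e^\lambda D(\lambda)\le\gamma/(e\ln2)<0.22$. ■

### 3.2 Too Little Time

We now make the conflict between haste and patience precise. Fix a deadline $T\ge1$. Say that a sequence of rules $(s^k)$ *catches up* if
$$\liminf_k\pi(s^k,\nu)\ge W_\nu(1)$$
for every environment $\nu$ on $[0,1]$. If $\bar L(T)=0$, such a sequence exists. Every such sequence has the following two properties.

*Haste.* Fix $\varepsilon\in(0,1)$ and let all offers have value $w\in(0,1]$ and arrive at rate $\ell$. Let $q_k$ be the probability that $s^k$ has accepted nothing by time $T-1+\varepsilon$. Its payoff is at most $w(1-q_ke^{-\ell(1-\varepsilon)})$, while the informed agent earns $w(1-e^{-\ell})$. So
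$$\limsup_k q_k\le e^{-\ell\varepsilon}. \tag{9}$$

*Patience.* Let $\nu$ be supported on $[0,y]$, where $0<y<v\le1$. Define
$$A_k(\nu,v)=E_\nu\int_0^\tau s^k_t(v)\,dt,$$
the expected time during which $s^k$ stands ready to accept $v$. Add to $\nu$ offers of value $v$ at rate $\eta$. Distinguishing whether one or several of them arrive, $s^k$ accepts one with probability at most $\eta A_k+(\eta T)^2/2$. It therefore earns at most $y+v(\eta A_k+\eta^2T^2/2)$. The informed agent earns at least $v(\eta-\eta^2/2)$. Choosing $\eta=\sqrt{y/v}$ gives
$$\liminf_k A_k(\nu,v)\ge1-(2+T^2)\sqrt{y/v}. \tag{10}$$

In the next proof, patience alone forces $T\ge e$. Haste pushes the bound higher.

**Proposition 2 (The Factor $e$ Is Not Enough)** *Let*
$$T_0=3-\frac{3/e-1}{\ln(3/2)}=2.744\ldots$$
*If $T<T_0$, then no sequence of rules catches up. In particular, $\bar L(T)>0$.*

**Proof.** A later deadline can only help, so suppose that $(s^k)$ catches up with $1\le T<3$. Put $\beta=3-T$. Fix $\alpha,\ell>0$ and $\varepsilon\in(0,1)$.

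Draw $K$ from the gamma distribution with shape $1+\alpha$ and rate $\beta$. Independently draw $\Theta$ with $P(\Theta>\theta)=\theta^{-\alpha}$ for $\theta\ge1$. Given these, *special* offers arrive at rate $K$, with independent scores uniform on $[0,\Theta]$. *Plain* offers arrive independently at rate $\ell$ and have score $0$. An offer with score $x$ has value
$$f(x)=e^{R(\min\{x,X\}-X)}\in(0,1],$$
where $R$ and $X$ are large constants. Let $P_k$ be the probability that $s^k$ accepts the special offer with the highest score in $[0,T]$. We bound $P_k$ from both sides.

*Lower bound.* Fix $h\in(0,1)$. Condition on $K$ and on $\Theta$, with $\Theta\le X$, and put $\rho=K/\Theta$. Count only those outcomes in which the accepted score $x$ exceeds $h$ and no other score exceeds $x-h$. By the Mecke formula for Poisson processes, their probability is
$$\int_h^\Theta\rho\,e^{-\rho T(\Theta-x+h)}A_k\big(\nu_{\rho,x-h},f(x)\big)\,dx .$$
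Here $\nu_{\rho,x-h}$ is the environment formed by the plain offers and the special offers with scores up to $x-h$. Its values are at most $e^{-Rh}f(x)$. By (10) and Fatou's lemma,
$$\liminf_kP_k\ge\big(1-(2+T^2)e^{-Rh/2}\big)\,E\Big[1_{\Theta\le X}\int_h^\Theta\rho\,e^{-\rho T(\Theta-x+h)}dx\Big]. \tag{11}$$
Let $R\to\infty$, and then $h\to0$ and $X\to\infty$. The right side tends to
$$\frac{E(1-e^{-KT})}{T}=\frac{1-(\beta/3)^{1+\alpha}}{T}.$$

*Upper bound.* Call an offer a *record* if its score exceeds $1$ and all earlier scores. Suppose $i$ special offers have arrived by time $t$, and let $m$ be the maximum of $1$ and their scores. Under the posterior, $K$ and $\Theta$ are independent. The variable $K$ is gamma with shape $1+\alpha+i$ and rate $\beta+t$. The density of $\Theta$ is proportional to $\theta^{-\alpha-i-1}$ on $(m,\infty)$. The intensity of records is therefore the posterior mean of $K(1-m/\Theta)$, which is
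$$\frac{1+\alpha+i}{\beta+t}\cdot\frac1{1+\alpha+i}=\frac1{\beta+t}.$$

By Watanabe's theorem, a counting process with deterministic intensity is Poisson, with increments independent of the observed past (Brémaud, 1981, Chapter II). So a record at time $t$ is the last one with conditional probability $p(t)=(\beta+t)/3$. Likewise, exactly one record follows time $t$ with conditional probability $-p(t)\ln p(t)$.

No rule that observes scores stops at the last record with probability above $1/e$. To see this, let $z(t)=1/e$ where $p(t)\le1/e$, and $z(t)=-p(t)\ln p(t)$ elsewhere. Then $z(T)=0$ and $z'=-(p-z)^+/(\beta+t)$. The argument for (2), with a record at time $t$ worth $p(t)$, bounds the probability by $z(0)\le1/e$.

Put $t_1=T-1+\varepsilon$. Let $B$ be the event that by time $t_1$ no special offer has arrived and $s^k$ has accepted a plain one. Then
$$P(B)=\Big(\frac{\beta}{\beta+t_1}\Big)^{1+\alpha}(1-q_k),$$
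with $q_k$ as in (9) for $w=f(0)$.

Consider the rule that simulates $s^k$ and accepts a special offer whenever $s^k$ does. It never accepts a plain offer, and on $B$ it accepts the first record after $t_1$. The best special offer is the last record unless its score is at most $1$. This exception has probability at most $E(1/\Theta)\le\alpha$. Consequently
$$P_k-\alpha+P(B)\,p(t_1)\ln\frac1{p(t_1)}\le\frac1e. \tag{12}$$

Combine (9), (11) and (12), and take the limits in $R$, $h$ and $X$ as above. Then let $\ell\to\infty$, $\varepsilon\to0$ and $\alpha\to0$, in this order. Since $\beta+T=3$, we obtain
$$\frac13+\frac\beta3\ln\frac32\le\frac1e .$$
This is equivalent to $T\ge T_0$. ■

### 3.3 Data on Past Offers

Suppose now that the agent has data of length $d$. She observes the offers in $[0,d]$ without being able to accept them, and she searches during $(d,d+T]$. The informed agent still searches for one unit of time.

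One might expect the required factor to approach $1$ as $d$ grows. But however long the data, the agent must spend one unit of time waiting for offers too rare to appear in them. She must keep another unit in reserve to secure an ordinary offer. It turns out that these two needs determine the factor.

**Proposition 3 (Abundant Data)**

*(i) If $T>2$, then for every sufficiently large $d$ there is a rule that earns at least $W_\nu(1)$ in every environment $\nu$.*

*(ii) If $T<2$, then for every finite $d$ the minimax loss is strictly positive.*

Note that the amount of data needed in (i) depends on $T$ but not on the environment.

**Proof.** (i) Let $U=T/2>1$ and use the rule $s(d,d+U,U,j)$, so that $b=d+U$ and $c=U$. Fix $\kappa\in(1,U)$, put $Q=1/(e\ln\kappa)$, and choose $j$ such that
$$U\Big(1-\frac Q{2j}\Big)>1 .$$
By (7) it suffices to show that $g\ge D$ when $d$ is large. Write $\mu=b\lambda$.

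As $d\to\infty$ we have $b\gamma\to1$. So for large $d$ we have $c\ge\kappa b\gamma$ and $b(\kappa\ln\kappa-\kappa+1)\ge1$. Then $D(\lambda)\le\gamma E(N_\mu-\kappa\mu)^+$. This is at most $\gamma\mu$ and, by (8), at most $\gamma Qe^{-\lambda}$. Therefore
$$be^\lambda D(\lambda)\le b\gamma\,e^{Q/b}\min\{\mu,Q\}.$$

For $d>j$ put $\sigma=(d-j)/b\in(0,1)$. In the definition of $g$ use $d\le t\le b$. Then replace $\mu$ by $\min\{\mu,Q\}$ and use $1-e^{-x}\ge x-x^2/2$. This gives
$$be^\lambda g(\lambda)\ge Uj\big(1-e^{-\sigma\mu/j}\big)\ge U\sigma\Big(1-\frac Q{2j}\Big)\min\{\mu,Q\}.$$
Both $b\gamma e^{Q/b}$ and $\sigma$ tend to $1$. Hence for large $d$ we have $g(\lambda)\ge D(\lambda)$ for all $\lambda$.

(ii) We may assume $T\ge1$. Suppose a sequence of rules catches up. Apply (9) and (10) with deadline $d+T$, with $v=1$, and with the environment $\nu$ in which value $w<1$ arrives at rate $\ell$. Nothing can be accepted before time $d$, so $A_k(\nu,1)\le T-1+\varepsilon+q_k$. It follows that
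$$1-\big(2+(d+T)^2\big)\sqrt w\le T-1+\varepsilon+e^{-\ell\varepsilon}.$$
Letting $w\to0$, $\ell\to\infty$ and then $\varepsilon\to0$ gives $T\ge2$. ■

### 3.4 A Fixed Number of Offers

We turn to the setting of Bergemann and Schlag (2011), in which a known number of offers is drawn independently from a distribution $G$ on $[0,1]$. An informed agent with $n$ offers earns $V_n(G)$, where $V_0=0$ and $V_{i+1}=V_i+H_G(V_i)$. Define
$$\bar L(m,n)=\inf_s\sup_G\,[V_n(G)-\pi(s,G)],$$
where $s$ ranges over rules for $m$ offers. Their result is $\bar L(2,2)=1/16$.

Here an informed agent can be sure of receiving an offer, and the loss cannot be removed completely. It nevertheless changes from constant to exponentially small as $m/n$ passes from below $T_0$ to above $2e$.

**Proposition 4 (Fixed Numbers)**

*(i) If $m\ge2en$, then*
$$\bar L(m,n)\le2\exp\Big(-\tfrac1{12}\big(\sqrt m-\sqrt{2en}\big)^2\Big).$$

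*(ii) If $0<C<T_0$, then $\liminf_{n\to\infty}\bar L(\lfloor Cn\rfloor,n)>0$.*

*(iii) If $n\ge2$, then $\bar L(m,n)>0$ for every $m\ge1$.*

**Proof.** (i) Put
$$x=\frac{\sqrt m-\sqrt{2en}}{1+\sqrt{2e}},\qquad r=(\sqrt n+x)^2,$$
so that $\sqrt m-\sqrt{2er}=x$. The agent assigns to her offers the arrival times of a simulated Poisson process of rate $r$ and follows $s^*$. By Proposition 1 she earns at least $W_{rG}(1)-P(N_{2er}>m)$. Applying the optimal rule for $n$ offers to the first $n$ Poisson arrivals shows that $W_{rG}(1)\ge V_n(G)-P(N_r<n)$.

The Chernoff exponent for a deviation of $N_\mu$ to $k$ is $k\ln(k/\mu)-k+\mu$, which is at least $(\sqrt k-\sqrt\mu)^2$. So both probabilities are at most $e^{-x^2}$. Finally, $(1+\sqrt{2e})^2<12$.

(ii) Suppose that along a subsequence there are rules for $m=\lfloor Cn\rfloor$ offers whose maximal loss tends to zero. Choose $T$ with $\max\{C,1\}<T<T_0$. We convert these rules into rules for Poisson arrivals. Divide $[0,T]$ into $m$ equal intervals. Pass to the rule the first offer of each interval when it arrives, or a zero at the end of an empty interval.

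If $\nu$ has total mass $r>0$, the values passed are i.i.d. with a law $G$ such that
$$H_G=\sigma H_\nu,\qquad \sigma=(1-e^{-rT/m})/r .$$
The map $x\mapsto x+H_G(x)$ is nondecreasing, and $W_G(i+1)\le W_G(i)+H_G(W_G(i))$. By induction, $V_n(G)\ge W_G(n)=W_\nu(n\sigma)$. Since $n\sigma\to T/C>1$, the converted rules catch up. This contradicts Proposition 2.

(iii) Put $p=(2m)^{-m}/3$. For $i=0,\dots,m$ let $\Delta_i=p^{2(m-i)}$ and $v_i=1-\Delta_i$. Take any rule; we may assume it accepts the last offer. On the sequence $v_1,\dots,v_m$ it stops in some round $k$ with probability at least $1/m$.

Let $G$ put mass $p$ on $v_k$ and spread the rest evenly over $v_0,\dots,v_{k-1}$. Under $G$, the rule's payoff falls short of $1$ by at least
$$\frac1m(2m)^{-(k-1)}p\,\Delta_k\ge3p^2\Delta_k .$$
An informed agent can reject the first offer exactly when it is $v_k$, and then accept the second. Her shortfall is at most $\Delta_{k-1}+p^2\Delta_k=2p^2\Delta_k$. Hence $\bar L(m,n)\ge p^{2m}$. ■

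### 3.5 Loss versus Regret

Bergemann and Schlag (2011) distinguish loss from regret, whose benchmark is the best offer in hindsight. For our question the distinction is decisive. The first claim below is a Poisson counterpart of the impossibility result of Brustle, Correa, Dütting and Verdugo (2024). The second explains why stage 3 of our rule uses values.

**Proposition 5 (Hindsight and Ranks)** *For every $T$ there is an environment on $[0,1]$ with $W_\nu(T)<M_\nu$. Moreover, whatever the deadline, every rule that uses only arrival times and relative ranks, with ties broken at random, has positive maximal loss.*

**Proof.** Choose $K>0$ with $e^K>T$. For small $h>0$ put
$$z(t)=h\int_t^Te^{K(e^x-1)}dx,\qquad \eta=\frac h{1-z(0)},$$
so that $z(0)<1$ and $\eta<K$. Define $\nu$ on $[0,1]$ by $\Lambda_\nu(z(t))=Ke^t$ for $0<t\le T$ and $\Lambda_\nu=\eta$ on $[z(0),1)$. The functions $H_\nu(z(t))$ and $-z'(t)$ both start at $h$ and have the same derivative. So they coincide, and $W_\nu(T)=z(0)$ by (1). Substituting $u=z(t)$ in (3) gives
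$$M_\nu-z(0)=h\Big(\frac{1-e^{-\eta}}{\eta}-Te^{-K}\Big),$$
which is positive for small $h$.

Under a rule based on ranks, the law of the accepted offer's quantile depends only on the arrival rate. Fix $u$ and consider the environment obtained from $\nu$ by replacing values above $u$ by $1$ and all others by $0$. If the rule has no positive loss there, then under $\nu$ it accepts a value above $u$ with probability at least $1-e^{-\Lambda_\nu(u)}$. If this held for all $u$, integration would give $\pi(s,\nu)\ge M_\nu>W_\nu(T)$, which is impossible. ■

## 4 Heterogeneous Offers

We now drop all distributional assumptions on values. Let $Y=(y_1,\dots,y_n)$ be any finite list of nonnegative numbers. Each is offered once, at an independent uniform time in $[0,7]$. Our agent knows neither $Y$ nor $n$.

The informed agent knows $Y$ and recognizes each offer when it arrives. She does not know the arrival times in advance and must stop by time $1$. Let $V(Y)$ be her optimal payoff.

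**Proposition 6 (Arbitrary Offers in Random Order)** *For every finite list $Y$ of nonnegative values, the rule $s(1,3,4,1)$ earns at least $V(Y)$ in expectation.*

The inequality holds list by list. It therefore remains true when values are drawn from different distributions or are correlated, provided the arrival times are independent of them. An agent who can choose the order of $n$ alternatives can generate these times herself.

**Proof.** We follow the proof of Proposition 1, with $\gamma=\ln\frac32$. Let $k(u)$ be the number of values in $Y$ above $u$. In place of (3) we have
$$V(Y)\le\int_0^\infty\big(1-(6/7)^{k(u)}\big)du .$$

*The sample problem.* Attach clocks to the offers in $S$ as in Step 1. Unconditionally, each offer of $Y$ is first presented at time $t\in[0,\gamma]$ with density $\frac37e^{-t}$, independently of the others. The time change $t\mapsto3(1-e^{-t})$ turns this into density $1/7$ on $[0,1]$. This is the informed agent's problem, so $E\,W_S(\gamma)\ge V(Y)$.

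*Stage 3.* Condition on the set of offers that arrive by time $3$, and let $F$ be the counting measure of the remaining values. Their arrival times are independent and uniform on $(3,7]$. For a remaining offer $i$, let $1-\sigma_i(t)$ be the probability that it arrives before $t$ and exceeds the cutoff when it does. Stage 3 is still running at $t$ with probability $\sigma(t)=\prod_i\sigma_i(t)$. Splitting the payoff into cutoff and excess, as in (2), gives
$$\pi_3=z(3)+\int_3^7\Big[\sigma(t)z'(t)+\frac14\sum_i(y_i-z(t))^+\prod_{l\ne i}\sigma_l(t)\Big]dt .$$
Each product over $l\neq i$ is at least $\sigma(t)$. Hence
$$\pi_3\ge W_S(\gamma)+\frac14\int_3^7\sigma(t)\big[H_F(z(t))-\gamma H_S(z(t))\big]dt\ge W_S(\gamma)-\int_0^\infty(\gamma\Lambda_S-\Lambda_F)^+du .$$
Thus $E\,\pi_3\ge V(Y)-\int_0^\infty D_{k(u)}\,du$, where
$$D_k=E\big(\gamma B_k-(k-B_k)\big)^+$$
and $B_k$ is binomial with parameters $k$ and $3/7$.

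*Stage 2.* As in Step 3, the agent passes time $t\in[1,3]$ with probability $1/t$, independently of which offers have arrived by then. She therefore accepts one of the $k$ best offers in stage 2 with probability
$$\sum_{i=1}^k\int_1^3\frac17\Big(1-\frac t7\Big)^{i-1}\frac{dt}t=\int_1^3\frac{1-(1-t/7)^k}{t^2}\,dt .$$

*Comparison.* As in Step 4, the payoff minus $V(Y)$ is at least
$$\frac13\int_0^\infty\Big[(6/7)^{k(u)}\varphi_{k(u)}-D_{k(u)}\Big]du,\qquad \varphi_k=\int_1^3\frac3{t^2}\Big[1-\Big(1-\frac{t-1}6\Big)^k\Big]dt .$$
The integrand vanishes where $k(u)=0$. For $k=1$ we have $\frac67\varphi_1=I_1/7>3\gamma/7=D_1$. For $k\ge2$,
$$\varphi_k\ge\varphi_2=\frac{I_1}3-\frac{I_2}{36}>0.39>\frac1e,$$
while $x^+\le e^{x-1}$ gives
$$D_k\le\frac1e\Big(\frac37\cdot\frac32+\frac4{7e}\Big)^k\le\frac1e\Big(\frac67\Big)^k .$$
So the integrand is nonnegative everywhere. ■

## 5 Conclusion

With Poisson arrivals and a deadline, everything that can be known about the environment is worth at most a constant factor in search time. This depends on measuring performance by loss, as Bergemann and Schlag (2011) propose. Against hindsight no factor is enough.

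We have not found the smallest factor for an agent without data. It lies between $2.744$ and $5.433$. With abundant data the critical factor is $2$, although we leave open whether $2$ itself suffices. Our results also rely on waiting being free until the deadline, and they do not cover search costs or discounting.

## References

[1] D. Bergemann and K. H. Schlag (2011), Should I Stay or Should I Go? Search without Priors, Mimeo.

[2] P. Brémaud (1981), *Point Processes and Queues: Martingale Dynamics*, New York: Springer.

[3] F. T. Bruss (1984), A unified approach to a class of best choice problems with an unknown number of options, Ann. Probab. 12, 882–889.

[4] F. T. Bruss (1987), On an optimal selection problem of Cowan and Zabczyk, J. Appl. Probab. 24, 918–928.

[5] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman and V. Verdugo (2024), The competition complexity of prophet inequalities, arXiv:2402.11084.

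[6] J. Brustle, J. Correa, P. Dütting and V. Verdugo (2024), The competition complexity of dynamic pricing, Math. Oper. Res. 49.

[7] J. Bulow and P. Klemperer (1996), Auctions versus negotiations, Amer. Econ. Rev. 86, 180–194.

[8] J. Correa, P. Dütting, F. Fischer and K. Schewior (2019), Prophet inequalities for i.i.d. random variables from an unknown distribution, Proc. ACM Conference on Economics and Computation, arXiv:1811.06114.

[9] E. B. Dynkin (1963), The optimum choice of the instant for stopping a Markov process, Soviet Math. Dokl. 4, 627–629.

[10] T. S. Ferguson (1989), Who solved the secretary problem?, Statist. Sci. 4, 282–289.

[11] A. Goldenshluger and A. Zeevi (2022), Optimal stopping of a random sequence with unknown distribution, Math. Oper. Res. 47, 29–49.

[12] S. Karlin (1962), Stochastic models and optimal policy for selling an asset, in: K. Arrow, S. Karlin and H. Scarf (Eds), *Studies in Applied Probability and Management Science*, Stanford University Press, 148–158.

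[13] M. Mahdian, J. Mao, E. Sun, K. Wang and Y. Wang (2026), Additively competitive secretaries, arXiv:2602.12632.

[14] W.-K. Mak, D. P. Morton and R. K. Wood (1999), Monte Carlo bounding techniques for determining solution quality in stochastic programs, Oper. Res. Lett. 24, 47–56.

[15] K. H. Schlag and A. Zapechelnyuk (2021), Robust sequential search, Theoretical Economics 16, 1431–1470.
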